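# The Exact Number of Multipliers under the Abadie-Type Constraint Qualification for Lipschitz Problems with a Convex Target Set

Claude

*Autonomous unpublished manuscript*

**Abstract** The Abadie-type constraint qualification of Alavi Hejazi and Movahedian yields an optimality condition in which several multiplier vectors are averaged. For locally Lipschitz problems with bounded pseudo-Jacobians and convexificators and a closed convex target set, we determine exactly how many are needed in the worst case. With $n$ variables, the answer is $\min\{m,\lfloor(\sqrt{8n+9}-1)/2\rfloor\}$ for $m$ equations, $\min\{m,n\}$ for $m$ active inequalities, and $n$ for a nonpolyhedral normal cone. One formula covers all mixed cases.

**Keywords** Pseudo-Jacobian · Abadie constraint qualification · Lagrange multiplier · Rank reduction

**Mathematics Subject Classification** 90C46 · 49J52

## 1 Introduction

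In [1], an Abadie-type constraint qualification (ACQ) is introduced for the problem

$$\text{(GOP)}\qquad \min f(x)\quad\text{subject to}\quad F(x)\in\Lambda ,$$

where $F:\mathbb R^n\to\mathbb R^m$. The resulting optimality condition, in its corrected form [2, Theorem 2.3], contains a closure, recession matrices and an outer convex hull. Suppose that $\Lambda$ is closed and convex, with normal cone $N$ at $F(\bar x)$. Suppose also that $f$ and $F$ are locally Lipschitz and that $\partial f(\bar x)$ and $\partial F(\bar x)$ are bounded. Then only the convex hull remains, and the condition gives, for some $k$,

$$0\in\operatorname{conv}\partial f(\bar x)+\sum_{i=1}^k M_i^{\top}\xi_i,\qquad M_i\in\operatorname{conv}\partial F(\bar x),\quad \xi_i\in N. \tag{R$_k$}$$

The Lagrange rule is $(\mathrm R_1)$. We ask how large $k$ must be.

One multiplier is not always enough. Minimize $x_1$ subject to
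$$x_2-x_1\sin\log|x_1|=0,\qquad x_1^2=0,$$
with the first function extended by continuity. Only the origin is feasible. The function $\tilde d$ recalled below equals $|u_1|+|u_2|$, so ACQ holds. Every matrix in the Clarke Jacobian has rows $(a,1)$ and $(0,0)$ for some $a$, so $(\mathrm R_1)$ fails.

To state the answer, let $p$ be the dimension of $L:=N\cap(-N)$. Let $q\in\{0,1,\dots,\infty\}$ be the number of extreme rays of $N_0:=N\cap L^\perp$. In nonlinear programming, $p$ and $q$ count the equations and the active inequalities. Put

$$\kappa(w):=\max\{r\in\mathbb N:\ r(r+1)/2\leqslant w+1\}\quad\text{for }w\geqslant1,$$

and $\kappa(w):=0$ for $-\infty\leqslant w\leqslant0$. Define

$$\beta:=\max\big\{\kappa(n),\ \min\{n,q\}+\kappa(n-q-1)\big\},\qquad 
\nu:=\begin{cases}q+2,&p=1,\ q\geqslant1,\\ p+q,&\text{otherwise.}\end{cases}$$

Under the above assumptions, and for $N\neq\{0\}$, Theorem 2.4 shows that the worst-case number of multipliers is exactly $\min\{\beta,\nu\}$. No bound is imposed on their norms.

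Under an error bound one multiplier suffices, by exact penalization and the chain rule [3, Theorem 10.49]; see [4] for pseudo-Jacobian rules under that hypothesis. Nonsmooth Kuhn–Tucker rules under Abadie conditions are studied, for example, in [5]. Standard arguments give $k\leqslant n$ by Carathéodory's theorem, $k\leqslant 2p+q$ by splitting equations into inequalities, and $k\leqslant p+q+1$ by using a positive basis of $L$. We know of no earlier sharp count.

Three of our tools come from elsewhere. The rank reduction in Lemma 2.2 adapts the argument behind the bound of Barvinok [6] and Pataki [7]; see Meshulam [8] for the related bound on affine spaces of matrices. Lemma 2.3 is a form of the classical ellipticity of matrix spaces without rank-one elements [9]. Lemma 2.4 uses the familiar device of changing a map slowly from scale to scale; compare the realization of Clarke Jacobians in [10].

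## 2 Main Results

We first fix the terminology. Norms are Euclidean, $g^+(x;u)$ is the upper Dini derivative, and $T(x;A)$ is the contingent cone.

A closed set $\partial f(\bar x)$ is an *upper semi-regular convexificator* (USRC) if
$$f^+(\bar x;u)\leqslant\varphi(u):=\sup_{a\in\partial f(\bar x)}\langle a,u\rangle\quad\text{for all }u.$$
A closed set of matrices $\partial F(x)$ is a *pseudo-Jacobian* (PJ) if $\langle v,F\rangle^+(x;u)\leqslant\sup_{M\in\partial F(x)}\langle v,Mu\rangle$ for all $u,v$. It is *u.s.c.* at $\bar x$ if PJs are given near $\bar x$ and, for each $\varepsilon>0$, $\partial F(x)\subseteq\partial F(\bar x)+\varepsilon\mathbb B$ for all $x$ close to $\bar x$. The Clarke Jacobian $\partial_CF$ of a locally Lipschitz map is a bounded u.s.c. PJ. For continuous $F$, the mean value theorem [11] states that
$$F(b)-F(a)\in\operatorname{cl\,conv}\{\partial F[a,b](b-a)\}.$$

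Write $S:=F^{-1}(\Lambda)$, $T_S:=T(\bar x;S)$ and $T:=T(F(\bar x);\Lambda)$. *ACQ* holds at $\bar x$ if, for some $\sigma>0$ and all $u$,

$$d_{T_S}(u)\leqslant\sigma\tilde d(u),\qquad \tilde d(u):=\limsup_{t\downarrow0}d_T\Big(\frac{F(\bar x+tu)-F(\bar x)}t\Big).$$

This upper limit is the quantity estimated in the proof of [2, Theorem 2.2]. The variant with a lower limit is treated in Remark 2.1.

Fix $n\geqslant1$, a closed convex set $\Lambda$, and a boundary point $\bar y$ of $\Lambda$, so that $N\ne\{0\}$. We call a problem *admissible* if:

- $f$ and $F$ are Lipschitz near $\bar x$, and $F(\bar x)=\bar y$;
- $\partial f(\bar x)$ is a bounded USRC and $\partial F(\bar x)$ is a bounded u.s.c. PJ;
- $\bar x$ is a local solution of GOP at which ACQ holds.

From now on, $\bar x=0$ and $\bar y=0$. Let $\pi$ be the orthogonal projection onto $L$. Standard convex analysis gives $N=L+N_0$, $\Lambda\subseteq T\subseteq L^\perp=\operatorname{span}\Lambda$, $d_T(v)=\max_{\xi\in N\cap\mathbb B}\langle\xi,v\rangle$, and

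$$\operatorname{ri}T=\{v\in L^\perp:\langle\mu,v\rangle<0\ \ \forall\mu\in N_0\setminus\{0\}\}=\bigcup_{\lambda>0}\lambda\operatorname{ri}\Lambda .$$

Consequently,

$$L^\perp\ni v_i\to v\in\operatorname{ri}T,\quad t_i\downarrow0\quad\Longrightarrow\quad t_iv_i\in\Lambda\ \text{ for large }i. \tag{1}$$

Consider an admissible problem. A *blow-up* is a locally uniform limit $H:\mathbb R^n\to\mathbb R^m$ of maps $F(t_i\,\cdot)/t_i$ with $t_i\downarrow0$. By the Arzelà–Ascoli theorem, every such sequence has a convergent subsequence. All blow-ups vanish at $0$ and have a common Lipschitz constant.

Let $C$ be the closed convex hull of all existing derivatives $\nabla H(x)$ of all blow-ups. It is compact and contains every $\partial_CH(x)$. Put $K:=\mathbb R_+C$. A *term* is a vector $M^\top\xi$ with $M\in K$ and $\xi\in N$. Since $K$ is a convex cone, expanding and collecting gives the following rule.

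$(*)$ If all multipliers in a sum of terms lie in the cone generated by $\zeta_1,\dots,\zeta_k\in N$, then the sum equals $\sum_{j=1}^kM_j^\top\zeta_j$ for some $M_j\in K$.

The first lemma reduces our question to counting terms.

**Lemma 2.1** *For an admissible problem, put $\gamma:=\sigma\max_{a\in\partial f(0)}\|a\|$. Then:*

(i) *every term equals $M^\top\xi$ for some $M\in\operatorname{conv}\partial F(0)$ and $\xi\in N$;*

(ii) *$\varphi\geqslant0$ on $T_S$, and $\varphi+\gamma\tilde d\geqslant0$ on $\mathbb R^n$;*

(iii) *some $c\in-\operatorname{conv}\partial f(0)$ is a finite sum of terms.*

**Proof** (i) Let $P:=\operatorname{conv}\partial F(0)$, which is compact. The mean value theorem and upper semicontinuity give $H(x+u)-H(x)\in Pu$ for every blow-up $H$. Hence $Mu\in Pu$ for all $M\in C$ and all $u$. Thus $\langle M^\top\xi,u\rangle\leqslant\max_{z\in P^\top\xi}\langle z,u\rangle$, and separation yields $M^\top\xi\in P^\top\xi$. Nonnegative factors can be absorbed into $\xi$.

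(ii) Local optimality and the Lipschitz property give $f^+(0;\cdot)\geqslant0$ on $T_S$. Hence $\varphi\geqslant0$ there. Since $\varphi$ has Lipschitz constant $\gamma/\sigma$, we get $\varphi\geqslant-(\gamma/\sigma)d_{T_S}\geqslant-\gamma\tilde d$.

(iii) Given $u$, some blow-up satisfies $\tilde d(u)=d_T(H(u))$. The mean value theorem for $\partial_CH$ gives $H(u)\in Cu$. By (ii), the compact convex set
$$\operatorname{conv}\partial f(0)+\gamma\operatorname{conv}\{M^\top\xi:M\in C,\ \xi\in N\cap\mathbb B\}$$
has a nonnegative support function. It therefore contains $0$. □

Fix $c$ as in (iii). If $c$ is a sum of at most $k$ terms, then $(\mathrm R_k)$ holds. Put

$$V:=\operatorname{span}K,\qquad W:=\operatorname{span}\{M^\top\eta:M\in K,\ \eta\in L\},\qquad w:=\dim W.$$

Call $M_0$ *generic* if $M_0\in\operatorname{ri}K$ and $\pi M_0$ has the largest rank among the maps $\pi M$, $M\in V$. Since minors are polynomials, generic matrices are dense in $K$.

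**Lemma 2.2** *Let $w\geqslant1$ and let $M_0$ be generic. Every $z\in W$ can be written as $\sum_{i=0}^rM_i^\top\eta_i$, where $M_i\in K$, $\eta_i\in L$, $r\leqslant p$ and $r+1\leqslant\kappa(w)$.*

**Proof** Let $E$ be the range of $\pi M_0$ and let $\rho:=\dim E\leqslant p$. For $M\in V$, the map $\pi M$ sends $\ker\pi M_0$ into $E$. Otherwise $\pi(M_0+tM)$ would have rank greater than $\rho$ for small $t\neq0$. Therefore
$$M^\top\eta\in(\ker\pi M_0)^\perp=M_0^\top L\qquad\text{for all }M\in V,\ \eta\in L\cap E^\perp.$$
It follows that the values of the bilinear map
$$b:V\times E\to W/M_0^\top L,\qquad b(M,\eta):=[M^\top\eta],$$
span the quotient, which has dimension $w-\rho$.

Write $[z]=\sum_{i=1}^rb(M_i,\eta_i)$ with $M_i\in V$, $\eta_i\in E$ and $r\geqslant0$ minimal. By minimality the $\eta_i$ are linearly independent, so $r\leqslant\rho$.

Suppose that $r(r+1)/2>w-\rho$. Then some nonzero symmetric $r\times r$ matrix $B$ satisfies $\sum_{i,j}B_{ij}b(M_i,\eta_j)=0$. Choose a real $t$ for which $I-tB$ is singular. We have
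$$[z]=\sum_{i,j}(I-tB)_{ij}\,b(M_i,\eta_j).$$
Writing $I-tB$ as a sum of at most $r-1$ rank-one matrices contradicts minimality. Hence

$$\frac{(r+1)(r+2)}2=\frac{r(r+1)}2+r+1\leqslant(w-\rho)+\rho+1=w+1.$$

Finally, $M_i+tM_0\in K$ for large $t$, and this replacement does not change $b(M_i,\eta_i)$. The remainder $z-\sum_{i=1}^rM_i^\top\eta_i$ lies in $M_0^\top L$. □

This gives the bound in terms of the number of variables.

**Theorem 2.1** *Every admissible problem satisfies $(\mathrm R_\beta)$.*

**Proof** Write

$$c=\sum_{j=1}^sM_j^\top\mu_j+z,\qquad M_j\in K,\quad\mu_j\in N_0,\quad z\in W, \tag{2}$$

with $s$ minimal. The pointed closed cone $N_0$ is generated by its extreme rays, so $s\leqslant q$ by $(*)$. By Carathéodory's theorem for cones, the classes of the $M_j^\top\mu_j$ in $\mathbb R^n/W$ are linearly independent. Thus $s\leqslant n-w$.

If $w=0$, then $\min\{n,q\}$ terms suffice. If $s=0$, then $\kappa(n)$ terms suffice by Lemma 2.2. So let $s,w\geqslant1$.

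If $s<n-w$, Lemma 2.2 gives a representation with at most $s+\kappa(w)$ terms.

If $s=n-w$, the above classes form a basis in which $[c]$ has coordinates $(1,\dots,1)$. Replace $M_1$ by a nearby generic matrix $M_0$. The classes remain a basis and the coordinates remain positive, so (2) holds with rescaled $\mu_j$ and a new $z\in W$. Apply Lemma 2.2 to this $z$, and merge $M_0^\top\mu_1$ with $M_0^\top\eta_0$. At most $s-1+\kappa(w)$ terms remain.

In both cases the number of terms is at most $j+\kappa(n-j-1)$ for some $0\leqslant j\leqslant\min\{n,q\}$. This expression is nondecreasing in $j$, because $\kappa$ increases by at most one at each step. It is therefore at most $\min\{n,q\}+\kappa(n-q-1)\leqslant\beta$. □

For the bound in terms of the constraints, we need a Liouville property.

**Lemma 2.3** *Let $U\subseteq\mathbb R^n$ be a nonzero subspace, and let $\mathcal A$ be a linear space of linear maps $U\to L$ containing no map of rank one. Let $h:\mathbb R^n\to L$ be Lipschitz with $\nabla h(x)|_U\in\mathcal A$ almost everywhere. Then there is $A\in\mathcal A$ such that $h(x+u)=h(x)+Au$ for all $x\in\mathbb R^n$ and $u\in U$.*

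**Proof** A mollification $h_\varepsilon$ is Lipschitz and satisfies $\nabla h_\varepsilon|_U\in\mathcal A$ everywhere. Fix $x$ and put $g(u):=h_\varepsilon(x+u)$ for $u\in U$. If $\Pi$ is the orthogonal projection onto $\mathcal A^\perp$, then $\Pi\nabla g=0$.

The Fourier transform of the tempered distribution $g$ therefore satisfies $B(\zeta)\hat g=0$, where $B(\zeta)v:=\Pi(v\otimes\zeta)$. For $\zeta\neq0$, the real matrix $B(\zeta)$ is injective and has the smooth left inverse $(B^\top B)^{-1}B^\top$. Hence $\hat g$ is supported at the origin. So $g$ is a polynomial and, being Lipschitz, it is affine.

Letting $\varepsilon\downarrow0$, we see that each $h(x+\cdot)$ is affine on $U$. Any two of these maps differ by a bounded function, so they have the same linear part $A$. Almost everywhere, $A=\nabla h(x)|_U\in\mathcal A$. □

**Theorem 2.2** *If $q<\infty$, every admissible problem satisfies $(\mathrm R_\nu)$.*

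**Proof** By (2) and Lemma 2.2, $q$ terms suffice if $p=0$, and $q+2$ terms suffice if $p=1$. Two cases remain.

**Case 1: $p=1$ and $q=0$.** Here $N=\mathbb Re$ for a unit vector $e$, and $\Lambda$ coincides with $e^\perp$ near $0$. Thus $S$ is locally the zero set of $h:=\langle e,F\rangle$.

The convex set $D:=\{\varphi<0\}$ does not meet $T_S$. For $u,u'\in D$, compactness of $[u,u']$ gives $\delta>0$ such that $h$ has no zero on the connected set $\{tv:0<t\leqslant\delta,\ v\in[u,u']\}$. After replacing $e$ by $-e$ if necessary, every $u\in D$ therefore satisfies $h(tu)>0$ for small $t>0$.

For $u\in D$, it follows that $\tilde d(u)=\langle e,H(u)\rangle$ for some blow-up $H$. Since $H(u)\in Cu$, Lemma 2.1(ii) gives
$$\varphi(u)+\gamma\max\Big\{0,\max_{M\in C}\langle M^\top e,u\rangle\Big\}\geqslant0 .$$
This inequality is trivial outside $D$. Hence $0$ lies in the compact convex set $\operatorname{conv}\partial f(0)+[0,\gamma]\,C^\top e$, and $(\mathrm R_1)$ holds.

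**Case 2: $p\geqslant2$.** Suppose that $(\mathrm R_{p+q})$ fails. Let $\mu_1,\dots,\mu_q$ generate the extreme rays of $N_0$. By $(*)$, the convex set
$$\mathcal R:=\Big\{(M_1,\dots,M_q)\in K^q:\ c-\sum_jM_j^\top\mu_j\in W\Big\}$$
is nonempty. Fix $(M_j)\in\operatorname{ri}\mathcal R$, which is the empty tuple if $q=0$. Put $W_0:=\sum_jM_j^\top L\subseteq W$.

*Step 1: separation.* For a unit vector $e\in L$, let $\Gamma_e\subseteq W$ be the convex cone of finite sums of terms $M^\top\eta$ with $\eta\in L$ and $\langle e,\eta\rangle>0$. Any finite subset of $\{\eta\in L:\langle e,\eta\rangle=1\}$ lies in a simplex with $p$ vertices in $L$. By $(*)$, each element of $\Gamma_e$ is thus a sum of $p$ terms.

If $W_0+\Gamma_e=W$, then $c\in\sum_jM_j^\top(\mu_j+\eta_j)+\Gamma_e$ for some $\eta_j\in L$. This would give $(\mathrm R_{p+q})$. So $W_0+\Gamma_e$ is a proper convex subcone of $W$, and some $u_e\in W\setminus\{0\}$ has nonnegative inner product with all its elements. This means that

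$$\pi M_ju_e=0\quad(1\leqslant j\leqslant q),\qquad \pi Mu_e\in\mathbb R_+e\quad(M\in K). \tag{3}$$

*Step 2: a blow-up that is affine along a subspace.* Call a set of unit vectors of $L$ *thick* if no finite union of proper subspaces of $L$ contains it. The whole unit sphere is thick, because $p\geqslant2$. Choose a thick set $\Omega$ for which $U:=\operatorname{span}\{u_e:e\in\Omega\}$ has the least dimension. Then $\{0\}\neq U\subseteq W$.

Let $M\in V$ satisfy $\pi M(U)\neq L$. The set $\Omega':=\Omega\setminus\pi M(U)$ is thick, so the vectors $u_e$, $e\in\Omega'$, still span $U$. For such $e$, (3) gives $\pi Mu_e\in\mathbb Re\cap\pi M(U)=\{0\}$. Hence $\pi M|_U=0$.

Thus every nonzero element of $\mathcal A:=\{\pi M|_U:M\in V\}$ is surjective and has rank $p\geqslant2$. By Lemma 2.3, each blow-up $H$ satisfies

$$\pi H(x+u)=\pi H(x)+A_Hu\qquad(x\in\mathbb R^n,\ u\in U) \tag{4}$$

for some $A_H\in\mathcal A$. If every $A_H$ were zero, then $\pi M|_U=0$ for all $M\in K$, which would give $U\perp W$. So we can fix a blow-up $H$ for which $A:=A_H$ is surjective.

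*Step 3: an auxiliary problem.* We claim that $(x,\tau)=(0,0)$ solves

$$\min\tau\quad\text{subject to}\quad\varphi(x)\leqslant\tau,\quad\langle\mu_j,H(x)\rangle\leqslant\tau\ \ (1\leqslant j\leqslant q),\quad\pi H(x)=0. \tag{5}$$

Otherwise some $x$ has $\varphi(x)<0$ and $H(x)\in\operatorname{ri}T$. Write $H=\lim F_i$ with $F_i=F(t_i\,\cdot)/t_i$, and let $R:L\to U$ be a linear right inverse of $A$.

By (4), the continuous maps $\eta\mapsto\eta-\pi F_i(x+R\eta)$ tend to zero uniformly on the unit ball of $L$. For large $i$, Brouwer's theorem gives fixed points $\eta_i$, and $\eta_i\to0$. Thus $x_i:=x+R\eta_i\to x$ and $L^\perp\ni F_i(x_i)\to H(x)$. By (1), $t_ix_i\in S$ for large $i$. Hence $x\in T_S$, contrary to Lemma 2.1(ii).

*Step 4: the contradiction.* We use Clarke's Fritz John theorem [12, Theorem 6.1.1]. It states that, at a solution of a Lipschitz program, zero lies in the Clarke subdifferential of a nontrivial linear combination of the objective and the constraints. The coefficients of the objective and of the inequalities are nonnegative.

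Apply it to (5), together with the sum rule and the formula $\partial_C\langle\xi,H\rangle=(\partial_CH)^\top\xi$ [12, Theorem 2.6.6]. The $\tau$-component shows that the coefficient of the objective is the sum of those of the inequalities. We obtain $\alpha_0,\dots,\alpha_q\geqslant0$ and $\eta\in L$, not all zero, and $M\in\partial_CH(0)\subseteq C$ such that

$$0\in\alpha_0\operatorname{conv}\partial f(0)+M^\top\Big(\eta+\sum_{j=1}^q\alpha_j\mu_j\Big).$$

Since $(\mathrm R_1)$ fails, $\alpha_0=0$. By (4), $\pi M|_U=A$, so $M^\top$ is injective on $L$. Hence $\alpha_{j_0}>0$ for some $j_0\geqslant1$. For $q=0$ this is already a contradiction.

Otherwise, $\sum_j\alpha_jM^\top\mu_j=-M^\top\eta\in W$, so $(M_j+\alpha_jM)_j\in\mathcal R$. As $(M_j)\in\operatorname{ri}\mathcal R$, also $(M_j-\theta\alpha_jM)_j\in\mathcal R$ for some $\theta>0$. Applying (3) to $M$ and to $M_{j_0}-\theta\alpha_{j_0}M$, we find that both $\pi Mu_e$ and $-\pi Mu_e$ lie in $\mathbb R_+e$. Thus $\pi Mu_e=0$ for every $e$, and $A=0$. This contradicts surjectivity. □

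We now turn to sharpness. The next lemma builds an admissible problem from finitely many prescribed blow-ups.

**Lemma 2.4** *Assume that $N$ is not a line. Let $Q\subseteq\mathbb R^n$ be a closed convex cone, and let $c$ belong to its polar cone. Let $H_1,\dots,H_J:\mathbb R^n\to\mathbb R^m$ be positively homogeneous Lipschitz maps such that:*

(a) *for each $i$, some $v_i\in N\setminus\{0\}$ satisfies $\langle v_i,H_i(x)\rangle\geqslant0$ for all $x$;*

(b) *$H_i(x)\in\Lambda$ for all $i$ and all $x\in Q$ near $0$;*

(c) *$d_Q\leqslant\sigma\max_id_T\circ H_i$ for some $\sigma>0$.*

*Then there is an admissible problem with $f=-\langle c,\cdot\rangle$, $\partial f(0)=\{-c\}$, $\partial F=\partial_CF$ and*
$$\partial_CF(0)\subseteq\operatorname{conv}\Big(\{0\}\cup\bigcup_i\partial_CH_i(0)\Big). \tag{6}$$

**Proof** Since $N$ is not a line, any two points of $N\setminus\{0\}$ are joined within this set by at most two segments. So we can choose smooth $1$-periodic functions $\lambda_i:\mathbb R\to[0,1]$ and $v:\mathbb R\to N\setminus\{0\}$ as follows. The $\lambda_i$ have disjoint supports, each attains the value $1$, and $v=v_i$ on the support of $\lambda_i$.

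Put $F(0):=0$ and, for $x\neq0$,

$$\tau(x):=\log\log(2+1/\|x\|),\qquad F(x):=\sum_i\lambda_i(\tau(x))H_i(x)+d_Q(x)^2\,v(\tau(x)).$$

As $x\to0$, we have $\tau(x)\to\infty$ and $\|x\|\,\|\nabla\tau(x)\|\to0$. The function $d_Q^2$ is $C^1$, with gradient $O(\|x\|)$.

Let $F$ be differentiable at $x\neq0$. If $\lambda_i(\tau(x))>0$, then $H_i$ is differentiable at $x$ and
$$\nabla F(x)=\lambda_i(\tau(x))\nabla H_i(x)+o(1).$$
Here $\nabla H_i(x)\in\partial_CH_i(0)$ by homogeneity. If all $\lambda_i$ vanish at $\tau(x)$, then so do their derivatives, and $\nabla F(x)=o(1)$. Since $F$ is continuous at $0$ and locally Lipschitz elsewhere, it is Lipschitz near $0$, and (6) holds.

If $x\notin Q$, then (a) gives $\langle v(\tau(x)),F(x)\rangle>0$, so $F(x)\notin\Lambda$. If $x\in Q$ is small, then $F(x)\in\Lambda$ by (b) and convexity. Thus $S$ coincides with $Q$ near $0$, and $0$ is a local solution.

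For $u\neq0$ and each $i$, let $t\downarrow0$ along values with $\lambda_i(\tau(tu))=1$. This shows that $\tilde d(u)\geqslant d_T(H_i(u))$. Now (c) gives ACQ. □

**Theorem 2.3** *In each of the following cases, $(\mathrm R_{k-1})$ fails for some admissible problem with a linear objective and $\partial F=\partial_CF$:*

(i) $2\leqslant k\leqslant\min\{n,q\}$;

(ii) $2\leqslant k\leqslant\kappa(n)$ *and* $k\leqslant p+\min\{q,1\}$;

(iii) $p\geqslant1$, $1\leqslant q<\infty$ *and* $k=q+r$, *where* $1\leqslant r\leqslant\min\{\max\{p,2\},\kappa(n-q-1)\}$.

**Proof** In none of these cases is $N$ a line, so Lemma 2.4 is available. Unused variables can always be added, so it suffices to construct examples in dimension at most $n$. Write $t^+:=\max\{t,0\}$ and $\mathbf 1:=(1,\dots,1)$. We first prepare two ingredients.

*Caps.* Let $1\leqslant s\leqslant q$ be finite, and fix $e_0\in-\operatorname{ri}T$. The compact convex set $\Theta:=\{\mu\in N_0:\langle e_0,\mu\rangle=1\}$ has $q$ extreme points. Take $s$ of them, $\mu_1,\dots,\mu_s$, with disjoint open neighborhoods $O_j$.

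By extremality, $\mu_j$ lies outside the compact set $\operatorname{conv}(\Theta\setminus O_j)$. Affine functions on $\Theta$ are restrictions of linear ones. Hence some $e_j\in L^\perp$ satisfies $\langle e_j,\mu_j\rangle>0$ and $\langle e_j,\cdot\rangle<0$ on $\Theta\setminus O_j$. The *caps*
$$N_j:=\{\xi\in N:\langle e_j,\xi\rangle>0\},\qquad 1\leqslant j\leqslant s,$$
are pairwise disjoint and do not meet $L$.

*Blocks.* An *$r$-block* consists of a Euclidean space $X$, a closed convex cone $Q_X\subseteq X$, a vector $c_X$ in its polar, and finitely many positively homogeneous Lipschitz maps $g_i:X\to L$ such that:

- (B1) all $g_i$ vanish on $Q_X$, and $d_{Q_X}\leqslant\mathrm{const}\cdot\max_i\|g_i\|$;
- (B2) $c_X$ is not a sum of fewer than $r$ vectors $G^\top\xi$, where $\xi\in\mathbb R^m$ and $G$ lies in the convex cone $\mathcal G$ generated by the sets $\partial_Cg_i(0)$.

*Type I* is defined for $r\in\{1,2\}$ and $p\geqslant1$. Fix $\eta\in L\setminus\{0\}$ and take
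$$X=\mathbb R^r,\qquad Q_X=\mathbb R^r_-,\qquad c_X=\mathbf 1,\qquad g_i(x)=(-1)^ix_i^+\eta\quad(1\leqslant i\leqslant r).$$
Property (B1) is clear, and so is (B2) for $r=1$. For $r=2$, the two coordinates of $G^\top\xi$ cannot both be positive, which gives (B2).

*Type II* is defined for $2\leqslant r\leqslant p+1$. Let $E\subseteq L$ be a subspace with basis $b_1,\dots,b_{r-1}$, and put $b_0:=0$. Let $\operatorname{Sym}(E)$ be the space of self-adjoint operators on $E$, with the trace inner product. Take
$$X=E\times\operatorname{Sym}(E),\quad Q_X=\{0\},\quad c_X=(0,I),\quad g_i(a,Z)=a+Zb_i\quad(0\leqslant i<r).$$
These linear maps have trivial common kernel, so (B1) holds.

Each $G\in\mathcal G$ has the form $(a,Z)\mapsto\theta(a+Zb)$ with $\theta\geqslant0$ and $b\in E$. A representation of $c_X$ thus gives one pair $\eta_\ell,b'_\ell\in E$ per summand such that
$$\operatorname{tr}Z=\sum_\ell\langle\eta_\ell,a+Zb'_\ell\rangle\qquad\text{for all }(a,Z)\in X.$$
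Taking $Z=0$ gives $\sum_\ell\eta_\ell=0$. Taking $a=0$ and $Z=\zeta\zeta^\top$ shows that no nonzero $\zeta\in E$ is orthogonal to all $\eta_\ell$. So the $\eta_\ell$ span $E$ and are linearly dependent. There are therefore at least $r$ of them, which proves (B2).

For both types, $\dim X=1$ if $r=1$, and $\dim X=r(r+1)/2-1$ if $r\geqslant2$. Hence $\dim X\leqslant w$ whenever $r\leqslant\kappa(w)$.

(i) Use $k$ caps. On $\mathbb R^k$, take $Q=\mathbb R^k_-$, $c=\mathbf 1$, $H_j(y)=y_j^+e_j$ and $v_j=\mu_j$. Conditions (a)–(c) hold because $\langle e_j,\mu_j\rangle>0$. By (6), for $M\in\partial_CF(0)$ the $j$th coordinate of $M^\top\xi$ is a nonnegative multiple of $\langle e_j,\xi\rangle$. A representation of $c$ therefore needs a multiplier in each of the $k$ disjoint caps.

(ii) Use a $k$-block of type II, with $Q=Q_X$, $c=c_X$ and $H_i=g_i$. There is a nonzero vector in $N\cap E^\perp$: take it in $L$ if $k\leqslant p$, and in $N_0$ otherwise. It serves as every $v_i$ in (a). Since $d_T(v)\geqslant\|\pi v\|$, property (B1) gives (b) and (c). The conclusion follows from (6) and (B2).

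(iii) Use $q$ caps and an $r$-block, of type I if $r\leqslant2$ and of type II if $3\leqslant r\leqslant p$. On $X\times\mathbb R^q\times\mathbb R$, which has dimension at most $n$, take
$$Q=Q_X\times\mathbb R_-^q\times\mathbb R_-,\qquad c=(c_X,\mathbf 1,0),$$
and the maps
$$H_i(x,y,z)=g_i(x)+ze_0,\qquad H'_j(x,y,z)=y_j^+e_j .$$

For (a), use $\mu_j$ for $H_j'$. For $H_i$, use $(-1)^i\eta$ in type I and a nonzero vector of $L\cap E^\perp$ in type II. Condition (b) follows from (B1) and (1). Condition (c) follows from (B1), from $d_T(e_j)>0$, and from
$$d_T(H_i(x,y,z))\geqslant\max\{\|g_i(x)\|,\ z^+/\|\mu_1\|\}.$$

Suppose that $c=\sum_\ell M_\ell^\top\xi_\ell$ with $M_\ell\in\partial_CF(0)$ and $\xi_\ell\in N$. By (6),
$$M_\ell(x,y,z)=G_\ell x+\sum_j\theta_{\ell j}y_je_j+\alpha_\ell ze_0,$$
where $G_\ell\in\mathcal G$, $\theta_{\ell j}\geqslant0$, $\alpha_\ell\geqslant0$, and $G_\ell=0$ whenever $\alpha_\ell=0$.

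The $z$-coordinate gives $\sum_\ell\alpha_\ell\langle e_0,\xi_\ell\rangle=0$. Each summand is nonnegative, so $\xi_\ell\in L$ whenever $\alpha_\ell>0$. By (B2), the $X$-component requires at least $r$ such indices. As in (i), the $y$-coordinates require a multiplier in each of the $q$ caps, and the caps do not meet $L$. Hence there are at least $q+r$ multipliers. □

Combining the three theorems answers our question.

**Theorem 2.4** *Let $n\geqslant1$, let $\Lambda\subseteq\mathbb R^m$ be closed and convex, and let $\bar y$ be a boundary point of $\Lambda$. The least positive integer $k$ such that every admissible problem satisfies $(\mathrm R_k)$ is*
$$k^*=\min\{\beta,\nu\}.$$
*In particular:*

- $k^*=\min\{m,\lfloor(\sqrt{8n+9}-1)/2\rfloor\}$ *if* $\Lambda=\{0\}$;
- $k^*=\min\{m,n\}$ *if* $\Lambda=\mathbb R^m_-$ *and* $\bar y=0$;
- $k^*=n$ *if $N$ is not polyhedral;*
- $k^*=1$ *if and only if $n=1$ or $p+q=1$.*

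**Proof** Put $k:=\min\{\beta,\nu\}$. Theorems 2.1 and 2.2 give $k^*\leqslant k$. For the converse we may assume that $k\geqslant2$.

If $q=0$, then $k=\min\{p,\kappa(n)\}$. If $(n,q)=(2,1)$, then $k=2$ and $p\geqslant1$. Theorem 2.3(ii) covers both cases.

In all other cases we claim that $\beta=\min\{n,q\}+\kappa(n-q-1)$. For $n\leqslant q$, this follows from $\kappa(n)\leqslant n$. For $n=q+1\geqslant3$, it follows from $\kappa(n)\leqslant n-1$. For $n\geqslant q+2$, apply $q$ times the inequality $\kappa(w+2)\leqslant\kappa(w)+1$, valid for $w\geqslant1$. This gives
$$\kappa(n)\leqslant\kappa(n+q-1)\leqslant q+\kappa(n-q-1).$$

Now, if $p=0$ or $n\leqslant q+1$, then $k=\min\{n,q\}$, and Theorem 2.3(i) applies. Otherwise $k=q+\min\{\max\{p,2\},\kappa(n-q-1)\}$, and Theorem 2.3(iii) applies. The special cases follow by substitution. □

**Remark 2.1** Several multipliers are needed only because different directions may use different blow-ups in ACQ. Suppose that an admissible problem has one blow-up $H$ with $d_{T_S}\leqslant\sigma\,d_T\circ H$. This happens if $F$ is directionally differentiable at $\bar x$, or if ACQ holds with a lower limit in place of the upper one. Then $0$ minimizes $\varphi+\gamma\,d_T\circ H$. The sum rule and the chain rule [3, Theorem 10.49] give
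$$0\in\operatorname{conv}\partial f(0)+\gamma\,\partial_CH(0)^\top\xi$$
for a single $\xi\in N\cap\mathbb B$. By Lemma 2.1(i), $(\mathrm R_1)$ holds.

## 3 Conclusion

For Lipschitz problems with bounded pseudo-Jacobians and convexificators and a closed convex target set, the worst-case number of multipliers under ACQ depends only on $n$, $p$ and $q$. It can grow linearly in $n$ for inequalities, but only like $\sqrt{2n}$ for equations. It never exceeds the number $p+q$ of active constraints, except that a single equation accompanied by inequalities may count twice. In particular, the outer convex hull in [2, Theorem 2.3] cannot in general be removed. Nonconvex target sets and unbounded pseudo-Jacobians are not covered here.

## References

1. Alavi Hejazi, M., Movahedian, N.: A new Abadie-type constraint qualification for general optimization problems. J. Optim. Theory Appl. **186**, 86–101 (2020)
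2. Alavi Hejazi, M., Movahedian, N.: Correction to: A new Abadie-type constraint qualification for general optimization problems. J. Optim. Theory Appl. **199**, 856–861 (2023)
3. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
4. Alavi Hejazi, M., Movahedian, N., Nobakhtian, S.: On constraint qualifications and sensitivity analysis for general optimization problems via pseudo-Jacobians. J. Optim. Theory Appl. **179**, 778–799 (2018)
5. Ye, J.J.: Nondifferentiable multiplier rules for optimization and bilevel optimization problems. SIAM J. Optim. **15**, 252–274 (2004)
6. Barvinok, A.I.: Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom. **13**, 189–202 (1995)
7. Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. **23**, 339–358 (1998)
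8. Meshulam, R.: On two extremal matrix problems. Linear Algebra Appl. **114/115**, 261–271 (1989)
9. Müller, S.: Variational models for microstructure and phase transitions. In: Calculus of Variations and Geometric Evolution Problems. Lecture Notes in Math., vol. 1713, pp. 85–210. Springer, Berlin (1999)
10. Bartl, D., Fabian, M.: Every compact convex subset of matrices is the Clarke Jacobian of some Lipschitzian mapping. Proc. Amer. Math. Soc. **149**, 4771–4779 (2021)
11. Jeyakumar, V., Luc, D.T.: Approximate Jacobian matrices for nonsmooth continuous maps and $C^1$-optimization. SIAM J. Control Optim. **36**, 1815–1832 (1998)
12. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
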